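# Augmented Lagrangian methods with several penalty parameters under weak constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Augmented Lagrangian algorithms of Andreani, Birgin, Martínez and Schuverdt are studied, with emphasis on the one that gives each constraint its own penalty parameter. Feasible limit points are shown to be KKT under a condition strictly weaker than cone continuity. If the factor that increases the penalty parameters may vary in an interval, no weaker local condition serves this purpose. The error bound condition, known to be sufficient with one penalty parameter, is shown to be insufficient with several. It becomes sufficient for definable constraints with Lipschitz gradients and fast enough decrease of the tolerances, in two cases: when the whole sequence converges and the feasibility threshold is positive, and when the largest parameter is at most a constant times the square of the smallest. The exponent two cannot be raised. For analytic constraints, under a hypothesis on the active bounds, the error bound can be replaced by Abadie's condition, which is also necessary.

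**Key words.** Nonlinear programming – Augmented Lagrangian methods – several penalty parameters – error bounds – constraint qualifications.

## 1. Introduction

Consider a box $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$ with $\ell<u$, a continuous mapping $F:\Omega\to\mathbb R^n$, and a mapping $h$ with values in $\mathbb R^m$ that is of class $C^1$ around $\Omega$. Write $\nabla h=h'^T$ and $\mathcal D=\{x\in\Omega\mid h(x)=0\}$. The elements of $\mathcal D$ are called feasible. A feasible point $x_*$ is KKT if
$$-F(x_*)\in\nabla h(x_*)\mathbb R^m+N_\Omega(x_*),\tag{1}$$
where $N_\Omega$ is the normal cone. For $F=\nabla f$, this is the usual first-order condition for minimizing $f$ on $\mathcal D$.

Andreani, Birgin, Martínez and Schuverdt [1] proposed two methods for solving (1). Algorithm A1 uses one penalty parameter. Algorithm A2, in the spirit of [10], uses one for each constraint, and was the better one in their experiments. Their main result, Theorem 3 of [1], says that a feasible limit point of either method is KKT if it satisfies the Constant Positive Linear Dependence (CPLD) condition. They asked whether weaker conditions suffice.

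Since both methods generate approximate KKT sequences, CPLD can be replaced by the weaker conditions of [6] and by the cone-continuity property (CCP) of [7]. Later progress has concerned, as far as we know, a single penalty parameter. PAKKT-regularity, which is weaker than CCP and quasinormality, was introduced in [3]. The best achievable quality of limit points was characterized in [4]. Convergence under the error bound condition was obtained in [5] and extended to composite problems in [12]. The analysis in [5,12] rests on the fact that the penalty term is a multiple of the fixed function $\|h\|^2$. This is lost in Algorithm A2, where the ratios between penalty parameters may be unbounded.

The present paper contains three improvements of Theorem 3 of [1].

1. With no additional hypothesis, CPLD can be replaced by a Monotone Directions condition (Theorem 1). This is strictly weaker than CCP and, at interior points of $\Omega$, than PAKKT-regularity. It is the weakest possible local condition when the increase factor may vary in an interval, however short (Theorem 2).

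2. The error bound condition does not guarantee that a feasible limit point of Algorithm A2 is KKT, even for polynomial data (Example 2). However, assume that $h$ is definable (for example, analytic) with Lipschitz gradients, and that the tolerance times the largest penalty parameter stays bounded. Then the error bound suffices if the largest parameter is at most a constant times the square of the smallest. If the sequence converges and the feasibility threshold $\tau$ is positive, it suffices with no restriction on the ratios (Theorem 3). This is our main result.

3. For analytic $h$, under a hypothesis on the bounds that is void at interior points, the conclusions of item 2 hold under Abadie's condition, and this condition is necessary (Theorem 4).

Section 2 states the algorithms. Sections 3, 4 and 5 prove the three results in the order above. Section 6 gives examples that delimit the hypotheses, and Section 7 contains conclusions.

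**Notation.**

The Euclidean norm is $\|\cdot\|$, the canonical vectors are $e_i$, the projection onto $\Omega$ is $\mathcal P_\Omega$, and $T_A(x)$ is the tangent cone to $A$ at $x$. The letter $C$ denotes positive constants that may change from line to line. For $w\in\mathbb R^m_+$ we put
$$\Psi_w(x)=\sum_{i=1}^m w_ih_i(x)\nabla h_i(x).$$
At the feasible point $x_*$ under discussion, the linearized cone is
$$\mathcal L=\{d\in T_\Omega(x_*)\mid h'(x_*)d=0\}.$$
By Farkas' lemma, its polar $\mathcal L^\circ$ is the right-hand side of (1). Thus $x_*$ is KKT if and only if $F(x_*)^Td\ge0$ for all $d\in\mathcal L$. Note that $N_\Omega(x)\subseteq N_\Omega(x_*)$ for $x\in\Omega$ near $x_*$.

## 2. Model algorithms

Define $G(x,\lambda,\rho)=F(x)+\nabla h(x)\lambda+\Psi_\rho(x)$.

**Algorithm A.**

The data are $x_0\in\Omega$, $\tau\in[0,1)$, $1<\gamma\le\bar\gamma$, a bounded box $\Lambda\subset\mathbb R^m$ containing $0$, $\bar\lambda_1\in\Lambda$, positive tolerances $\varepsilon_k\to0$, and $\rho_1\in\mathbb R^m$ with positive components (all equal in Algorithm A1). For $k=1,2,\dots$ perform the following steps.

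**Step 1.** *Subproblem.* Find $x_k\in\Omega$ with
$$\|\mathcal P_\Omega[x_k-G(x_k,\bar\lambda_k,\rho_k)]-x_k\|_\infty\le\varepsilon_k.\tag{2}$$
The left-hand side will be called the residual. Stop if it vanishes and $h(x_k)=0$.

**Step 2.** *Multipliers.* Choose any $\bar\lambda_{k+1}\in\Lambda$.

**Step 3.** *Penalty parameters.* Choose $\gamma_k\in[\gamma,\bar\gamma]$ and put
$$\Gamma_k=\{i\mid |h_i(x_k)|>\tau\|h(x_{k-1})\|_\infty\}.$$
If $\Gamma_k=\emptyset$, then $\rho_{k+1}=\rho_k$. Otherwise $\rho_{k+1}$ is obtained by multiplying by $\gamma_k$ all the components of $\rho_k$ (Algorithm A1), or only those indexed by $\Gamma_k$ (Algorithm A2).

*Remark 1.* The algorithms of [1] are the case $\bar\gamma=\gamma$. All our results include this case, except Theorem 2.

Only infinite sequences are considered. Let $\rho_k^+$ and $\rho_k^-$ be the largest and the smallest component of $\rho_k$. Put
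$$G_k=G(x_k,\bar\lambda_k,\rho_k),\quad v_k=\mathcal P_\Omega[x_k-G_k],\quad \nu_k=x_k-G_k-v_k.$$
Then
$$\nu_k\in N_\Omega(v_k),\qquad\|x_k-v_k\|\le\sqrt n\,\varepsilon_k,\tag{3}$$
and the vectors
$$b_k:=\Psi_{\rho_k}(x_k)+\nu_k=-F(x_k)-\nabla h(x_k)\bar\lambda_k+x_k-v_k\tag{4}$$
are bounded. If $\lim_{k\in K}x_k=x_*\in\mathcal D$ and $\lim_{k\in K}d_k=d\in\mathcal L$, then $\lim_{k\in K}h'(x_k)d_k=0$, and therefore
$$\lim_{k\in K}b_k^Td_k=-F(x_*)^Td.\tag{5}$$

## 3. Convergence to optimal points

Given a feasible point $x_*$ and $x\in\Omega$, define
$$\mathcal M(x)=\{d\in T_\Omega(x_*)\mid h_i(x)\nabla h_i(x)^Td\le0,\ i=1,\dots,m\}.$$
Along these directions, none of the functions $h_i^2$ increases to first order. We say that $x_*$ satisfies the *Monotone Directions* (MD) condition if
$$\lim_{x\to x_*,\ x\in\Omega}\operatorname{dist}(d,\mathcal M(x))=0\quad\text{for all } d\in\mathcal L.$$
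The use of a continuity property of cones follows [7], and the use of the signs of the constraints follows [3].

**Theorem 1.** *If $x_*$ is a feasible limit point of a sequence generated by Algorithm A and satisfies MD, then $x_*$ is a KKT point.*

*Proof.* Let $\lim_{k\in K}x_k=x_*$ and $d\in\mathcal L$. Choose $d_k\in\mathcal M(x_k)$ with $\lim_{k\in K}d_k=d$. By (3), $\nu_k\in N_\Omega(x_*)$ for large $k\in K$. Hence
$$b_k^Td_k=\Psi_{\rho_k}(x_k)^Td_k+\nu_k^Td_k\le0.$$
By (5), $F(x_*)^Td\ge0$. □

**Lemma 1.** *If MD fails at $x_*\in\mathcal D$, there exist infeasible points $z_s\in\Omega$ tending to $x_*$, and vectors $w_s\in\mathbb R^m_+$, $\eta_s\in N_\Omega(x_*)$, such that*
$$\Psi_{w_s}(z_s)+\eta_s\to\xi\notin\mathcal L^\circ.\tag{6}$$

*Proof.* There exist $d\in\mathcal L$, $\delta>0$ and $z_s\to x_*$ in $\Omega$ with $\operatorname{dist}(d,\mathcal M(z_s))\ge\delta$. Each $z_s$ is infeasible, because otherwise $d\in\mathcal M(z_s)$.

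Let $\xi_s$ be the projection of $d$ onto $\mathcal M(z_s)^\circ$. By Farkas' lemma, $\xi_s$ has the form of the left-hand side of (6). By Moreau's decomposition, $\delta\le\|\xi_s\|\le\|d\|$ and $\xi_s^Td=\|\xi_s\|^2$. So a subsequence converges to some $\xi$ with $\xi^Td>0$. □

*Remark 2.* In our setting, CCP says that all limits of vectors in $\nabla h(x)\mathbb R^m+N_\Omega(x_*)$, as $x\to x_*$, belong to $\mathcal L^\circ$. It is implied by CPLD [7] and, by Lemma 1, it implies MD.

Suppose now that $x_*$ is interior to $\Omega$. It is a PAKKT point for $f$ if $\nabla f(z_s)+\nabla h(z_s)\lambda_s\to0$ for some $z_s\to x_*$ and $\lambda_s$, with $[\lambda_s]_ih_i(z_s)>0$ for every $i$ such that $\lim_s|[\lambda_s]_i|/\|(1,\lambda_s)\|_\infty>0$. Under PAKKT-regularity, PAKKT points are KKT for every $f$ [3]. If MD fails, then (6) contradicts this property, with $f(x)=-\xi^Tx$ and $[\lambda_s]_i=[w_s]_ih_i(z_s)$. Thus PAKKT-regularity implies MD at interior points. The following example shows that both implications are strict.

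*Example 1.* On $\Omega=[-\frac12,\frac12]^4$, let
$$h(y_1,y_2,y_3,z)=(y_1,\ y_1(1+z),\ y_2,\ y_2+y_3^2,\ y_3).$$
At $x_*=0$ we have $\mathcal L=\mathbb Re_4$. Since $(-2y_1,0,0,\pm1)\in\mathcal M(x)$ for all $x\in\Omega$, MD holds. Now take
$$x=(t,-t^2/2,t,0),\qquad\lambda=(-t^{-1},t^{-1},-t^{-2},t^{-2},-2t^{-1}),\qquad t\downarrow0.$$
Then $\nabla h(x)\lambda=e_4$ and $\lambda_3h_3(x)=\lambda_4h_4(x)=1/2$. So the origin is PAKKT but not KKT for $f=-z$. Both CCP and PAKKT-regularity fail.

The next theorem shows that, when $\bar\gamma>\gamma$, any condition that depends only on the constraints near $x_*$ and can replace MD in Theorem 1 must imply MD.

**Theorem 2.** *Assume that $\bar\gamma>\gamma$ and that MD fails at $x_*\in\mathcal D$. Then there exist a $C^1$ mapping $\tilde h$ equal to $h$ near $x_*$, a function $f\in C^\infty$ and tolerances $\varepsilon_k\to0$ with the following property. Algorithm A2, applied to $(\nabla f,\tilde h,\Omega)$, can generate a sequence that has only feasible limit points and has $x_*$ as a non-KKT limit point.*

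*Proof.* Take the sequences of Lemma 1. Adding $\|h(z_s)\|^{-1/2}$ to each component of $w_s$ preserves (6). So we may assume that all these components tend to infinity.

The intervals $[\gamma^r,\bar\gamma^r]$ and $[\gamma^{r+1},\bar\gamma^{r+1}]$ overlap for large $r$. Hence there is $R>1$ such that every number in $[R,\infty)$ is a finite product of numbers in $[\gamma,\bar\gamma]$.

Choose distinct interior points $c_1,\dots,c_m$ of $\Omega$, different from $x_*$. With smooth cutoff functions, construct $\tilde h$ and $f$ such that:

- near $x_*$, $\tilde h=h$ and $f(x)=-\xi^Tx$;
- near $c_i$, $\tilde h(x)=[x-c_i]_1e_i$ and $f=0$.

By (6), $x_*$ is not KKT. Passing to a subsequence, assume that every $z_s$ lies in the first of these neighborhoods and that, componentwise,
$$w_1\ge R\rho_1,\qquad w_{s+1}\ge R\bar\gamma w_s.\tag{7}$$

Take $\bar\lambda_k=0$ for all $k$. Starting at any iteration $k$, we can multiply a prescribed component $[\rho_k]_i$ by a prescribed factor in $[\gamma,\bar\gamma]$, leaving the others unchanged. Indeed, choose $x_k=c_i+\delta e_1$ with $0<\delta\le1/k$ small enough. Then the residual is at most $1/k$ and $\Gamma_k\subseteq\{i\}$. If $\Gamma_k=\emptyset$, choose $x_{k+1}=x_k$. The residual is the same, and $\Gamma_{k+1}=\{i\}$ because $\tau<1$.

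By (7), finitely many such moves bring the penalty vector to $w_1$. Take $z_1$ as the next iterate. After that iteration the penalty vector is at most $\bar\gamma w_1$, so it can be brought to $w_2$. Take $z_2$ as the next iterate, and continue in this way.

At $z_s$ we have $G=-\eta_s+o(1)$, by (6). Since $\mathcal P_\Omega[x_*+\eta_s]=x_*$ and $\mathcal P_\Omega$ is nonexpansive, the residuals at these points also tend to zero. Define $\varepsilon_k$ as the $k$-th residual plus $1/k$. All the iterates are infeasible, so the algorithm does not stop. The limit points are $x_*,c_1,\dots,c_m$, and they are feasible. □

## 4. Convergence under the error bound condition

A feasible point $x_*$ satisfies the *error bound* (EB) condition if, for some $\kappa>0$,
$$\operatorname{dist}(x,\mathcal D)\le\kappa\|h(x)\|\quad\text{for all }x\in\Omega\text{ near }x_*.$$
Two assumptions will be used in this section.

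**Assumption D.** *The restriction of $h$ to $\Omega$ is definable in an o-minimal structure on the real field, and $\nabla h$ is Lipschitz-continuous on $\Omega$.*

**Assumption T.** *The sequence $\{\varepsilon_k\rho_k^+\}$ is bounded.*

Assumption D holds if $h$ is real analytic around $\Omega$, or semialgebraic with Lipschitz gradients. It imposes nothing on $F$. Assumption T can be enforced in advance by taking $\varepsilon_k\le\bar\gamma^{-k}$. The option INEX of [1], with $\varepsilon_{min}=0$, does exactly this.

We need three facts about definability [11].

- Sets described by first-order formulas from definable sets are definable. In particular, so is the graph of $\nabla h$ on $\Omega$.
- (Monotonicity.) A definable function on $(0,t_0]$ is $C^1$, and either constant or strictly monotone, on some interval $(0,t_1]$.
- (Curve selection.) A point in the closure of a definable set is the limit, as $t\downarrow0$, of a continuous definable curve in that set.

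Define $\mu_k\in\mathbb R^m$ by $[\mu_k]_i=[\rho_k]_ih_i(x_k)$, so that $\Psi_{\rho_k}(x_k)=\nabla h(x_k)\mu_k$. Put
$$a_k=\|h(x_k)\|,\qquad M_k=\|\mu_k\|,\qquad S_k=\sum_{i=1}^m[\rho_k]_ih_i(x_k)^2.$$
Since $M_k\le\rho_k^+a_k$, Assumption T gives
$$M_k\varepsilon_k\le Ca_k.\tag{8}$$
Unlike [5,12], we do not try to bound $M_k$. We show instead that it is enough to drive $M_ka_k$ to zero.

**Lemma 2.** *Under Assumptions D and T, there exists $C$ such that, for all $k$ and all $q\in\mathcal D$,*
$$S_k+b_k^T(q-x_k)\le C\left(M_k\|q-x_k\|^2+a_k+\varepsilon_k\right).\tag{9}$$

*Proof.* Since $h(q)=0$, we have $\|h(x_k)+h'(x_k)(q-x_k)\|\le C\|q-x_k\|^2$. Taking the inner product with $\mu_k$,
$$S_k+\Psi_{\rho_k}(x_k)^T(q-x_k)\le CM_k\|q-x_k\|^2.$$
By (4), $\|\nu_k\|\le C(1+M_k)$. So, by (3) and (8),
$$\nu_k^T(q-x_k)\le\nu_k^T(v_k-x_k)\le C(1+M_k)\varepsilon_k\le C(\varepsilon_k+a_k).$$
The sum of these two inequalities is (9). □

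**Lemma 3.** *Under Assumptions D and T, let $\lim_{k\in K}x_k=x_*$, where $x_*$ is feasible and satisfies EB. If $\lim_{k\in K}M_ka_k=0$, then $x_*$ is a KKT point.*

*Proof.* All limits are taken for $k\in K$. By (8), $(1+M_k)(a_k+\varepsilon_k)\to0$. Therefore $t_k=[(a_k+\varepsilon_k)/(1+M_k)]^{1/2}$ satisfies
$$(1+M_k)t_k=\frac{a_k+\varepsilon_k}{t_k}\to0.\tag{10}$$
Let $d\in\mathcal L$. Since $\Omega$ is a box, $x_k+t_kd\in\Omega$ for large $k$. Moreover,
$$\|h(x_k+t_kd)\|\le a_k+t_k\|h'(x_k)d\|+Ct_k^2=o(t_k).$$
By EB, there exist $d_k\to d$ such that $x_k+t_kd_k\in\mathcal D$. Use this point as $q$ in (9), discard $S_k\ge0$ and divide by $t_k$:
$$b_k^Td_k\le C\left(M_kt_k\|d_k\|^2+\frac{a_k+\varepsilon_k}{t_k}\right).$$
By (5) and (10), $F(x_*)^Td\ge0$. □

For one penalty parameter, the next lemma corresponds to the complementarity property obtained in [8] from a Łojasiewicz inequality; see also [14]. Here the estimate must be uniform in the weights. We obtain it by a curve selection argument of the kind used in [13].

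**Lemma 4.** *Under Assumptions D and T, if $\lim_{k\in K}x_k=x_*\in\mathcal D$, then $\lim_{k\in K}S_k=0$.*

*Proof.* The mapping $\Psi_{\rho_k}$ is Lipschitz-continuous on $\Omega$ with constant $C\rho_k^+$. By (3), (4) and Assumption T, there is $B$ such that $\|\Psi_{\rho_k}(v_k)+\nu_k\|\le B$ for all $k$. Also,
$$S_k\le2\sum_{i=1}^m[\rho_k]_ih_i(v_k)^2+C\rho_k^+\varepsilon_k^2,$$
and the last term tends to zero.

Suppose that the conclusion is false. Then, for some $c>0$, the point $x_*$ is in the closure of the set $Y$ of those $x\in\Omega$ for which there exist $w\in\mathbb R^m_+$ and $\eta\in N_\Omega(x)$ with
$$\|\Psi_w(x)+\eta\|\le B,\qquad\sum_{i=1}^mw_ih_i(x)^2\ge c.\tag{11}$$
This set is definable and contains no feasible point.

Take a definable curve $x:(0,t_0]\to Y$ that tends to $x_*$ as $t\downarrow0$. It is not constant near $0$, because $x_*\notin Y$. Reducing $t_0$, we may assume that it is $C^1$, that $\dot x$ never vanishes, and that its coordinates are monotone. In particular, it has finite length. We may also assume that each $\varphi_i(t)=h_i(x(t))$ is either identically zero or never zero. Let $I\neq\emptyset$ be the set of indices of the second kind, and define
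$$\theta_i(t)=\frac{\dot\varphi_i(t)}{\varphi_i(t)\|\dot x(t)\|},\qquad i\in I.$$
By monotonicity, $\theta_i$ has a limit in $[-\infty,+\infty]$ as $t\downarrow0$. If this limit were not $+\infty$, then
$$\log|\varphi_i(t_0)|-\log|\varphi_i(t)|=\int_t^{t_0}\theta_i(s)\|\dot x(s)\|\,ds$$
would be bounded above. This is impossible, since $\varphi_i(t)\to0$. Hence $\theta_i(t)\to+\infty$ for all $i\in I$.

Fix a small $t<t_0$, and take $w$ and $\eta$ satisfying (11) at $x(t)$. The function $s\mapsto\eta^Tx(s)$ is maximal at $s=t$, so $\eta^T\dot x(t)=0$. Consequently,
$$B\ge\frac{(\Psi_w(x(t))+\eta)^T\dot x(t)}{\|\dot x(t)\|}=\sum_{i\in I}w_i\varphi_i(t)^2\theta_i(t)\ge c\min_{i\in I}\theta_i(t).$$
Letting $t\downarrow0$ gives a contradiction. □

**Theorem 3.** *Let $\{x_k\}$ be generated by Algorithm A1 or A2, and let Assumptions D and T hold.*

*(i) Suppose that $\lim_{k\in K}x_k=x_*$, where $x_*$ is feasible and satisfies EB. If $\{\rho_k^+/(\rho_k^-)^2\}_{k\in K}$ is bounded, then $x_*$ is a KKT point.*

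*(ii) Suppose that $\tau>0$ and that all the limit points are feasible. Then there is an infinite set $K$ such that*
$$\lim_{k\in K}\rho_k^+\|h(x_k)\|^2=0.\tag{12}$$
*For any such $K$, every limit point of $\{x_k\}_{k\in K}$ that satisfies EB is a KKT point.*

*In particular, if $\tau>0$ and $\{x_k\}$ converges to a feasible point that satisfies EB, then this point is KKT.*

*Proof.* (i) Suppose that $x_*$ is not KKT. By Lemma 3, applied to subsequences, there is $c>0$ such that $M_ka_k\ge c$ for all large $k\in K$. In particular, $S_k>0$ and $M_k\to\infty$ along $K$. Using (8), for large $k\in K$,
$$\varepsilon_k\le M_k\varepsilon_k\le Ca_k,\qquad a_k\le M_ka_k^2/c.$$
Let $q$ be a feasible point nearest to $x_k$, so that $\|q-x_k\|\le\kappa a_k$. Since $\{b_k\}$ is bounded, (9) and the inequalities above give $S_k\le CM_ka_k^2$.

By the definitions, $M_k^2\le\rho_k^+S_k$ and $\rho_k^-a_k^2\le S_k$. Thus
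$$S_k\le C(\rho_k^+S_k)^{1/2}\,\frac{S_k}{\rho_k^-},\qquad\text{that is,}\qquad 1\le C\left(\frac{\rho_k^+}{(\rho_k^-)^2}\,S_k\right)^{1/2}.$$
This contradicts Lemma 4.

(ii) By the compactness of $\Omega$ and Lemma 4, the whole sequences $\{a_k\}$ and $\{S_k\}$ tend to zero. If $\{\rho_k^+\}$ is bounded, (12) holds with $K=\mathbb N$.

Otherwise, $\rho_{k+1}^+>\rho_k^+$ for infinitely many $k\ge2$. For each such $k$, Step 3 provides $i\in\Gamma_k$ with $[\rho_{k+1}]_i=\rho_{k+1}^+$. Then
$$\rho_{k-1}^+\le\rho_{k+1}^+\le\bar\gamma[\rho_k]_i,\qquad\|h(x_{k-1})\|_\infty<|h_i(x_k)|/\tau.$$
It follows that
$$\rho_{k-1}^+\|h(x_{k-1})\|_\infty^2\le\bar\gamma\tau^{-2}S_k.$$
So the corresponding indices $k-1$ form a set $K$ that satisfies (12).

Finally, $M_ka_k\le\rho_k^+a_k^2$, and the assertion on limit points follows from Lemma 3. □

*Remark 3.* The quantity in (12) is computable, so it indicates which iterates to retain. The hypothesis on the parameters in (i) always holds for Algorithm A1.

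The proof of (i) does not use Step 3. Hence, if $\rho_1^+\ge1$, its hypothesis can be enforced in Algorithm A2 by raising each component of $\rho_{k+1}$ to at least $(\rho_{k+1}^+)^{1/2}$. With this safeguard and Assumptions D and T, every feasible limit point that satisfies EB is KKT, while the ratio $\rho_k^+/\rho_k^-$ is still allowed to be unbounded.

## 5. Convergence under Abadie's condition

Abadie's condition at $x_*\in\mathcal D$ is the equality $T_{\mathcal D}(x_*)=\mathcal L$. The inclusion $T_{\mathcal D}(x_*)\subseteq\mathcal L$ always holds. Define
$$\mathcal A=\{j\mid[x_*]_j\in\{\ell_j,u_j\}\},\qquad J=\{j\in\mathcal A\mid d_j=0\text{ for all }d\in\mathcal L\}.$$

**Assumption B.** *Every feasible $x$ near $x_*$ satisfies $[x]_j=[x_*]_j$ for all $j\in J$.*

This assumption is void if no bound is active or, more generally, if some direction of $\mathcal L$ points into the interior of $\Omega$. The set $J$, and the technique of reducing the constraints to a Mangasarian-Fromovitz system, come from [2,6], where rank hypotheses are used. Here analyticity takes the place of those hypotheses.

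**Theorem 4.** *Let $h$ be real analytic around $\Omega$, and let $x_*\in\mathcal D$ satisfy Assumption B. The following statements are equivalent.*

*(a) Abadie's condition holds at $x_*$.*

*(b) EB holds at $x_*$.*

*(c) For every continuous $F$, if a sequence generated by Algorithm A with $\tau>0$ and Assumption T converges to $x_*$, then $x_*$ is KKT.*

*(d) For every continuous $F$, if a sequence generated by Algorithm A1 with Assumption T has $x_*$ as a limit point, then $x_*$ is KKT.*

*Proof.* By Theorem 3, (b) implies (c) and (d).

Let us prove that (a) implies (b). After a translation and changes of sign, $x_*=0$ and the active bounds are $[x]_j\ge0$, $j\in\mathcal A$. Adding suitable elements of $\mathcal L$, we get $\bar d\in\mathcal L$ with $\bar d_j>0$ for all $j\in\mathcal A\setminus J$. Let $x_J$ be the subvector of $x$ indexed by $J$, and put
$$H(x)=(h(x),x_J),\qquad E=\ker H'(0).$$
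Then $\mathcal L\subseteq E$, and $\mathcal L$ contains a neighborhood of $\bar d$ in $E$.

Let $H_0$ consist of components of $H$ whose gradients at $0$ form a basis of $E^\perp$. By the implicit function theorem, the set $\{H_0=0\}$ is parametrized near $0$ by an analytic mapping $\psi(y)=y+O(\|y\|^2)$, $y\in E$. By Assumption B, $H$ vanishes at the feasible points near $0$.

Suppose that a component $g$ of $H\circ\psi$ is not identically zero near $0$. Let $P$ be the nonzero homogeneous term of lowest degree $r$ in its Taylor series. Given $d\in\mathcal L$, (a) provides $t_s\downarrow0$ and feasible points $\psi(y_s)$ with $y_s/t_s\to d$. Hence
$$P(d)=\lim_s g(y_s)/t_s^r=0.$$
So $P$ vanishes on a nonempty open subset of $E$, which is impossible.

Therefore $H\circ\psi=0$, and $\mathcal D$ is described near $0$ by
$$H_0(x)=0,\qquad[x]_j\ge0\quad(j\in\mathcal A\setminus J).$$
This system satisfies the Mangasarian-Fromovitz condition, with direction $\bar d$. Under that condition, the distance to the solution set is locally bounded by a multiple of the constraint violation [15]. Thus, for $x\in\Omega$ near $0$,
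$$\operatorname{dist}(x,\mathcal D)\le C(\|h(x)\|+\|x_J\|).\tag{13}$$

For $j\in J$ we have $e_j\in\mathcal L^\circ$. So $e_j+\sum_{l\in\mathcal A}\alpha_le_l$ is in the range of $\nabla h(0)$ for some $\alpha_l\ge0$. The inner product with $\bar d$ shows that $\alpha_l=0$ for $l\notin J$. Summing over $j\in J$, we obtain $\lambda$ with
$$\nabla h(0)\lambda=\sum_{j\in J}c_je_j,\qquad c_j\ge1.$$
Let $x\in\Omega$ tend to $0$, and let $q$ be a feasible point nearest to $x$. Since $q_J=0$,
$$\lambda^Th(x)=\sum_{j\in J}c_j[x]_j+o(\|x-q\|).$$
Hence $\|x_J\|\le C\|h(x)\|+o(\operatorname{dist}(x,\mathcal D))$. Substitution in (13) proves (b).

It remains to show that (c) and (d) both fail if (a) fails. Let $d\in\mathcal L\setminus T_{\mathcal D}(x_*)$. The polar of the limiting normal cone to a closed set is contained in its tangent cone [16, 6.26 and 6.28]. So some limiting normal $\xi$ to $\mathcal D$ at $x_*$ satisfies $\xi^Td>0$. Moreover, $\xi$ is a limit of proximal normals $\xi'$ at points $q\in\mathcal D$ tending to $x_*$ [16, 6.18].

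For such a pair $(q,\xi')$ and large $\beta$, the point $q$ is the only minimizer on $\mathcal D$ of
$$\varphi(x)=\beta\|x-q\|^2-\xi'^T(x-q).$$
As $\sigma\downarrow0$, the minimizers of $\varphi+\|h\|^2/(2\sigma)$ on $\Omega$ tend to $q$, and the values of $-\nabla\varphi$ at them tend to $\xi'$. By their optimality conditions, $(0,q,\xi')$ belongs to the closure of the definable set
$$W=\{(\sigma,x,\zeta)\mid\sigma>0,\ x\in\Omega,\ \zeta\in\sigma^{-1}\nabla h(x)h(x)+N_\Omega(x)\}.$$
Therefore $(0,x_*,\xi)$ also belongs to this closure.

Curve selection and monotonicity yield a continuous definable curve $(\sigma,x(\sigma),\zeta(\sigma))\in W$, $0<\sigma\le\sigma_0$, that tends to $(0,x_*,\xi)$. For small $\sigma$ we have $\zeta(\sigma)^Td>0$, whence $\zeta(\sigma)\notin N_\Omega(x(\sigma))$ and $h(x(\sigma))\ne0$. In particular, $x(\cdot)$ is not constant near $0$. Reducing $\sigma_0$, we may assume that it is injective and that all its points are infeasible. Define
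$$F(x(\sigma))=-\zeta(\sigma),\qquad F(x_*)=-\xi.$$
This mapping is continuous on a compact arc, and it extends continuously to $\Omega$ by Tietze's theorem.

Run Algorithm A1 with $\tau=1/2$, $\bar\lambda_k=0$, $\rho_1^+=1/\sigma_0$ and $x_k=x(1/\rho_k^+)$. All the residuals vanish, so $\varepsilon_k=\bar\gamma^{-k}$ is admissible. If the penalty parameter is not increased at iteration $k$, then $x_{k+1}=x_k$ and it is increased at iteration $k+1$. Hence $x_k\to x_*$. But $F(x_*)^Td<0$, so $x_*$ is not KKT. □

## 6. Counterexamples

In all the examples of this section, the last variable is called $z$ and $F$ is the gradient of $f=-z$. We take $x_0=0$, $\tau=1/2$, $\gamma=\bar\gamma=2$ and $\bar\lambda_k=0$, all of which is admissible in [1]. The origin is feasible, and its linearized cone contains the last canonical vector. Thus **the origin is not a KKT point**.

*Example 2 (EB alone is insufficient, and the exponent in Theorem 3(i) is optimal).* Let $p\ge1$ be an integer, $\Omega=[-1,1]\times[-1,4]$ and
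$$h(y,z)=(y,\ y(z^p-y)).$$
Since $\operatorname{dist}(x,\mathcal D)=|y|$, EB holds at every feasible point. Take $\varepsilon_k=2^{-k}$, so that Assumptions D and T hold. For $0<t\le1$, define
$$\hat x(t)=\left(\tfrac23t^p,\ t\right),\qquad\hat\rho(t)=\left(\tfrac3{4p}t^{1-2p},\ \tfrac{27}{4p}t^{1-4p}\right).$$
At $\hat x(t)$ we have $h=(\frac23t^p,\frac29t^{2p})$ and $\nabla h_2=(-\frac13t^p,\frac{2p}3t^{2p-1})$. Therefore $G(\hat x(t),0,\hat\rho(t))=0$.

At the points $(y,4)$ with $0<y\le1$ we have $3h_1\le h_2\le4^ph_1$. For fixed $\rho$, the residual at these points tends to zero with $y$.

The sequence consists of cycles of $4p$ iterations. Cycle $s=0,1,\dots$ starts with the penalty vector $\hat\rho(t)$, where $t=2^{-s}$, and proceeds as follows.

1. The first iterate is $\hat x(t)$. Both parameters are doubled.
2. The second iterate is $(\delta_s,4)$. No parameter changes.
3. In each of the next $2p-2$ iterations, the first coordinate is multiplied by $4^p$. Both parameters are doubled.
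4. In each of the last $2p$ iterations, the point is repeated. Only the second parameter is doubled.

Choose $\delta_s>0$ so small that all the iterates in items 2–4 satisfy (2) and $\|h\|_\infty<\frac29(t/2)^{2p}$. This bound justifies the updates in item 2 and in item 1 of the next cycle. In the first cycle, item 1 follows from $h(x_0)=0$. Items 3 and 4 follow from $3h_1\le h_2\le4^ph_1$.

A cycle multiplies the two parameters by $2^{2p-1}$ and $2^{4p-1}$, so it ends with $\hat\rho(t/2)$, as required. The limit points are $(0,4)$ and the origin, and
$$\rho_k^+=O\left((\rho_k^-)^{2+1/(2p-1)}\right).$$
As $p$ is arbitrary, Theorem 3(i) is false for every exponent greater than two. The example also shows that Theorem 3(ii) cannot be extended to all limit points.

*Example 3 (definability cannot be replaced by $C^\infty$ smoothness).* On $\Omega=[-2,2]^3$, let $h(y_1,y_2,z)=(y_1,y_2,\phi(y_1,y_2,z))$, where $\phi$ is constructed below. Define
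$$(\alpha_k,\phi_k)=\begin{cases}\left(1/k,\ e^{-\sqrt{k-1}}\right)&\text{if $k$ is odd},\\[2pt]\left(e^{-\sqrt k}/k,\ e^{-k^{3/4}}/k\right)&\text{if $k$ is even}.\end{cases}$$
Let $j(k)=1$ if $k\equiv1,2\pmod 4$, and $j(k)=2$ otherwise. Put $x_k=\alpha_ke_{j(k)}+e_3/k$ and $\rho_1=(1,1,1)$.

If $\phi(0)=0$ and $\phi(x_k)=\phi_k$, then Step 3 gives $\Gamma_k=\{j(k),3\}$ for odd $k$ and $\Gamma_k=\emptyset$ for even $k$. This determines $\rho_k$ in Algorithm A2. Up to bounded factors, its components are $2^{k/4}$, $2^{k/4}$ and $2^{k/2}$. Define
$$g_k=\frac{e_3-[\rho_k]_{j(k)}\alpha_ke_{j(k)}}{[\rho_k]_3\,\phi_k},\qquad r_k=\frac{\alpha_k}{8k^2}.$$
Then $\|g_k\|=O(2^{-k/4}/\phi_k)$ decays geometrically. Take $\chi\in C^\infty$, supported in the unit ball and equal to $1$ near $0$, and set
$$\phi(x)=\sum_{k\ge1}\chi\left(\frac{x-x_k}{r_k}\right)\left(\phi_k+g_k^T(x-x_k)\right).$$
The supports of the terms are disjoint and do not meet the $z$-axis. The $C^N$ norm of the $k$-th term is $O((\phi_k+\|g_k\|)r_k^{-N})$, which is summable for every $N$.

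Hence $\phi\in C^\infty$ and $\phi$ vanishes on the $z$-axis, so EB holds at the origin. Moreover, $\phi(x_k)=\phi_k$ and $\nabla\phi(x_k)=g_k$, which gives $G_k=0$ for all $k$. The sequence converges to the origin and $\rho_k^+=O((\rho_k^-)^2)$. Thus both parts of Theorem 3 fail for this $h$.

*Example 4 (Assumption T cannot be omitted).* Let $\Omega=[0,1]\times[-\frac12,\frac12]$ and $h(y,z)=y(1+z)$. EB holds at the origin. Take $\rho_k=2^{k-1}$ and $x_k=(\rho_k^{-1/2},0)$. This agrees with Step 3, because $2^{-1/2}>\tau$. We have $G_k=(\rho_k^{1/2},0)$, so (2) holds with $\varepsilon_k=\rho_k^{-1/2}\to0$. The sequence converges to the origin.

*Example 5 (Assumption B cannot be omitted).* Let $\Omega=[0,1]^2\times[-2,2]$ and
$$h(y_1,y_2,z)=(y_1+y_2-z^2,\ y_1y_2).$$
At the origin, $\mathcal L=\mathbb Re_3$. The points $(z^2,0,z)$ with $|z|\le1$ are feasible, so Abadie's condition holds.

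For $\rho\ge1$, let $y\in(0,1)$ solve $2\rho y^3\sqrt{2y+y^3}=1$, and put $x(\rho)=(y,y,\sqrt{2y+y^3})$. Then $h(x(\rho))=(-y^3,y^2)$ and $G(x(\rho),0,(\rho,\rho))=0$. Run Algorithm A1 with $\rho_1=(1,1)$ and $x_k=x(\rho_k^+)$. As in the proof of Theorem 4, the parameter increases at least every second iteration. So the sequence converges to the origin, with all the subproblems solved exactly.

## 7. Conclusions

Separate penalty parameters change the convergence theory of the Augmented Lagrangian method. Iterations spent near one limit point can unbalance the parameters and produce another limit point that is not KKT, even though it satisfies the error bound condition. The MD condition excludes this outcome whatever the parameters are. Under Assumptions D and T, the error bound condition also excludes it when the imbalance is at most quadratic, or when $\tau>0$ and the sequence converges.

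Two questions are not settled here. The necessity of MD was proved only for $\bar\gamma>\gamma$. With a fixed factor, the attainable penalty vectors form a discrete set, and a weaker condition might suffice. In addition, our convergence theorems allow any safeguarded multipliers, whereas our negative results use $\bar\lambda_k=0$. We do not know whether they all persist under the projected first-order multiplier update.

## References

1. R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt. *Augmented Lagrangian methods under the Constant Positive Linear Dependence constraint qualification*, Mathematical Programming 111, pp. 5–32 (2008).
2. R. Andreani, M. da Rosa and L. D. Secchin. *A new constant-rank-type condition related to MFCQ and local error bounds*, Optimization Online (2025, updated 2026).
3. R. Andreani, N. S. Fazzio, M. L. Schuverdt and L. D. Secchin. *A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences*, SIAM Journal on Optimization 29, pp. 743–766 (2019).
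4. R. Andreani, G. Haeser, L. M. Mito, A. Ramos and L. D. Secchin. *On the best achievable quality of limit points of augmented Lagrangian schemes*, Numerical Algorithms 90, pp. 851–877 (2022).
5. R. Andreani, G. Haeser, R. W. Prado and L. D. Secchin. *Primal-dual global convergence of an augmented Lagrangian method under the error bound condition*, Optimization Online (2025, revised 2026).
6. R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva. *Two new weak constraint qualifications and applications*, SIAM Journal on Optimization 22, pp. 1109–1135 (2012).
7. R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva. *A cone-continuity constraint qualification and algorithmic consequences*, SIAM Journal on Optimization 26, pp. 96–110 (2016).
8. R. Andreani, J. M. Martínez and B. F. Svaiter. *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM Journal on Optimization 20, pp. 3533–3554 (2010).
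9. E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*, SIAM, Philadelphia, 2014. (General background on safeguarded methods.)
10. A. R. Conn, N. I. M. Gould, A. Sartenaer and Ph. L. Toint. *Convergence properties of an Augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints*, SIAM Journal on Optimization 6, pp. 674–703 (1996).
11. L. van den Dries and C. Miller. *Geometric categories and o-minimal structures*, Duke Mathematical Journal 84, pp. 497–540 (1996).
12. C. Kanzow and J. Krüger. *Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization*, arXiv:2606.25567 (2026).
13. K. Kurdyka. *On gradients of functions definable in o-minimal structures*, Annales de l'Institut Fourier 48, pp. 769–783 (1998).
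14. R. W. Prado, S. A. Santos and L. E. A. Simões. *On the fulfillment of the complementary approximate Karush-Kuhn-Tucker conditions and algorithmic applications*, Optimization Online (2022, revised 2023).
15. S. M. Robinson. *Stability theory for systems of inequalities, Part II: differentiable nonlinear systems*, SIAM Journal on Numerical Analysis 13, pp. 497–513 (1976).
16. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*, Springer, Berlin, 1998.
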